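# FACIAL REDUCTION FOR SOS REPRESENTATIONS OF POWER SERIES: FINITE TERMINATION AND AN ACKERMANNIAN LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncation at order $N$ turns the search for a sum of squares (SOS) representation of a power series into a semidefinite program (SDP). By passing to the limit of their minimal cones, we prove that a real power series is SOS whenever all these SDPs are feasible. For polynomials of degree at most $d$ in $n$ variables, a single computable order $\omega(n,d)$ suffices. Hence it is decidable whether a rational polynomial is a sum of squares of $C^\infty$ functions. However, $\omega(n,4)$ has no primitive recursive bound. We give explicit quartics in $15k+3$ variables which, on a cube, are sums of squares of $C^r$ functions for an $r$ of Ackermannian size in $k$, but not of $C^\infty$ functions.

Key words: Facial Reduction Algorithm, Sums of Squares, Power Series, Polynomial Optimization, Ackermann Function.

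## 1. INTRODUCTION

The SDP relaxations of Lasserre [13] and Parrilo [17] bound a polynomial optimization problem by means of SOS polynomials. To write down such an SDP, one must decide which monomials may occur in the squares. For an SOS representation of a polynomial $f$, the Newton polytope leaves finitely many candidates, and the elimination method of Kojima *et al.* [12] discards more of them. Waki and Muramatsu [22] showed that this elimination is a run of the facial reduction algorithm (FRA) of Borwein and Wolkowicz [7]. They also showed that it may be started from any larger finite set of monomials.

We consider the case where the starting set is all of $\mathbb N^n$, so that $f$ is to be written as a sum of squares of power series. This case governs the exactness of the relaxations. An exact certificate gives a representation by power series at every minimizer, and partial converses are a main tool for proving finite convergence [20, 16]. Now no polytope bounds the monomials. The natural procedure is to compare the coefficients of degree less than $N$, apply FRA to the resulting SDP, and increase $N$. Does this always expose an $f$ that has no representation? If so, how large must $N$ be?

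The first question has a positive answer for nonnegative germs with an isolated real zero, by Scheiderer [19, Section 2]. For a fixed number of squares it is answered by Artin's strong approximation theorem [1, Theorem 6.1], but in three or more variables the number of squares is unbounded [10]. As for the second question, the familiar obstructions appear at once: a form of degree $d$ that is not SOS fails at $N=d+1$. Such forms give the examples in [6] of nonnegative smooth functions that are not sums of squares of $C^2$ functions. Sufficient second-order conditions for smooth representations are given in [14], and power series are compared with rational functions regular at a point in [4].

The purpose of this paper is to answer both questions, with no assumption on the zeros of $f$.

- The procedure is exact for every power series, also in the presence of finitely many constraints (Theorem 2.3).
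- For polynomial data, it can be stopped at a computable order that depends only on the degree and on the numbers of variables and constraints (Theorem 2.4).
- This order grows at least like the Ackermann function, already for quartics without constraints (Theorem 3.1).

As by-products, we characterize the polynomials that are sums of squares of smooth functions (Corollary 2.6). We also obtain quartics on a cube for which Lasserre's relaxation converges only polynomially, but with an exponent of Ackermannian size (Theorem 3.5). We do not prove a matching upper bound for the truncation order, and our lower bound concerns this order, not the cost of other decision methods.

Several ideas are borrowed. Absorbing an error into the squares of the generators of an ideal is the order unit argument of [8]. Obtaining uniform bounds by logical compactness follows [3]. The counter program in Section 3 is a variant of the Petri nets of Mayr and Meyer [15].

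Throughout, $R$ is a real closed field, $\mathcal O=R[[x_1,\dots,x_n]]$, and $\mathfrak m$ is the maximal ideal of $\mathcal O$. We put $\mathfrak m^\infty=0$. Sums of squares are always finite, and $\Sigma$ denotes the set of sums of squares in the power series ring under consideration. We write $V\succeq O$ if $V$ is positive semidefinite.

## 2. TRUNCATED SOS PROBLEMS AND THEIR MINIMAL CONES

Fix $f,g_1,\dots,g_m\in\mathcal O$, put $g_0=1$, and let $M=g_0\Sigma+\dots+g_m\Sigma$. The unconstrained case is $m=0$. With $u_N(x)=(x^\alpha:|\alpha|<N)$, the *truncated problem of order $N$* is

$$
\begin{cases}\text{Find} & V_0,\dots,V_m\succeq O\\ \text{subj. to} & f\equiv\sum_{i=0}^m g_i\,u_N^TV_iu_N \pmod{\mathfrak m^N}.\end{cases}\tag{1}
$$

This is an SDP, and it is feasible if and only if $f\in M+\mathfrak m^N$. Its *minimal cone* is the smallest face of the product of the semidefinite cones that contains all feasible points. In finitely many steps, FRA either finds this face or detects infeasibility [23].

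For $1\le N\le\infty$ we define

$$
I_i(N)=\{h\in\mathcal O\mid f-\varepsilon g_ih^2\in M+\mathfrak m^N\text{ for some }\varepsilon>0\text{ in }R\}.
$$

Every series that is squared in the $i$-th multiplier of a representation of $f$ modulo $\mathfrak m^N$ belongs to $I_i(N)$.

**Lemma 2.1.** *Assume that $f\in M+\mathfrak m^N$.*

*(a) For finitely many $h_{ij}\in I_i(N)$, there is $\varepsilon>0$ with $f-\varepsilon\sum_{i,j}g_ih_{ij}^2\in M+\mathfrak m^N$.*

*(b) Each $I_i(N)$ is an ideal.*

*(c) If $N<\infty$, the minimal cone of (1) consists of the tuples of matrices $V_i\succeq O$ whose ranges, read as spaces of polynomials, lie in $I_i(N)$.*

*Proof:* Part (a) follows by averaging, since $M+\mathfrak m^N$ is a convex cone. By (a) and the identity $(h+h')^2+(h-h')^2=2h^2+2h'^2$, the set $I_i(N)$ is closed under addition. If $a\in\mathcal O$ and $c>a(0)^2$, then $c-a^2$ is a square, and

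$$
f-(\varepsilon/c)g_i(ah)^2=(f-\varepsilon g_ih^2)+(\varepsilon/c)(c-a^2)g_ih^2 .
$$

This proves (b). A coefficient vector $h$ lies in the range of $V_i\succeq O$ exactly when $V_i-\varepsilon hh^T\succeq O$ for some $\varepsilon>0$. This gives (c). $\square$

Thus FRA computes an ideal at each order. To pass to the limit we use the Krull intersection theorem, the Artin–Rees lemma and the following results.

**Theorem 2.2.** *(a) (Lemma 7 in [9]) Let $I(1)\supseteq I(2)\supseteq\cdots$ be ideals of $\mathcal O$ with intersection $J$. For every $s$, we have $I(N)\subseteq J+\mathfrak m^s$ for all large $N$.*

*(b) (Theorem 1.10 in [1], with the description of the henselization in [18]) Suppose that a finite system of polynomial equations over $R[x]$ has a solution in $\mathcal O$. Then it has a solution in the local ring of $R[x,\theta]/(P)$ at the origin, for some $P\in R[x,\theta]$ with $P(0,0)=0$ and $\partial_\theta P(0,0)\ne0$.*

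**Theorem 2.3.** *If (1) is feasible for every $N$, then $f\in M$. In this case, for every $s$ and $i$, we have $I_i(N)+\mathfrak m^s=I_i(\infty)+\mathfrak m^s$ for all large $N$.*

*Proof:* Let $J_i=\bigcap_{N<\infty}I_i(N)$, and let $e_i$ be a finite column vector of generators of $J_i$. Put $W=\sum_ig_iJ_i^2$.

Given $s$, Theorem 2.2(a) provides $N\ge s$ with $I_i(N)\subseteq J_i+\mathfrak m^s$ for all $i$. By Lemma 2.1(a),

$$
f\equiv\sum_ig_i\Big(\varepsilon\,e_i^Te_i+\sum_lh_{il}^2\Big)\pmod{\mathfrak m^N}
$$

for some $\varepsilon>0$ and $h_{il}\in\mathcal O$. Each $h_{il}$ lies in $I_i(N)$, so $h_{il}\equiv a_{il}^Te_i\pmod{\mathfrak m^s}$ for a vector $a_{il}$ over $\mathcal O$. Hence

$$
f\equiv\sum_ig_i\,e_i^TS_ie_i\pmod{\mathfrak m^s},\qquad S_i=\varepsilon I+\sum_la_{il}a_{il}^T. \tag{2}
$$

In particular $f\in W+\mathfrak m^s$ for every $s$, and so $f\in W$ by Krull's theorem.

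By the Artin–Rees lemma, we can fix $s$ with $W\cap\mathfrak m^s\subseteq\mathfrak mW$. The difference of the two sides of (2) lies in $W\cap\mathfrak m^s$. It therefore equals $\sum_ig_i\,e_i^TS_i'e_i$ for symmetric matrices $S_i'$ with entries in $\mathfrak m$.

The constant term of $S_i+S_i'$ is positive definite. Series with positive constant term are squares of units, so Cholesky factorization gives $S_i+S_i'=C_i^TC_i$ with $C_i$ invertible over $\mathcal O$. We obtain

$$
f=\sum_ig_i\,(C_ie_i)^T(C_ie_i)\in M .
$$

The entries of $C_ie_i$ generate $J_i$ and belong to $I_i(\infty)$. As $I_i(\infty)\subseteq J_i$ is clear, $J_i=I_i(\infty)$. The last assertion now follows from Theorem 2.2(a). $\square$

Because Theorem 2.3 holds over every real closed field, it yields a uniform bound.

**Theorem 2.4.** *There is a least positive integer $\omega(n,d,m)$ with the following property. For every real closed field $R$ and all $f,g_1,\dots,g_m\in R[x]$ of degree at most $d$, feasibility of (1) at order $\omega(n,d,m)$ implies $f\in M$. The function $\omega$ is computable.*

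*Moreover, if $R=\mathbb R$ and $f\in M$, then $f$ has a representation by convergent series in which the number of squares is bounded in terms of $n,d,m$.*

*Proof:* We use two families of first-order formulas in the coefficients of $f,g_1,\dots,g_m$. The formula $\mathsf S_N$ says that (1) is feasible at order $N$. The formula $\mathsf T_s$ says that there are $P,Q,H,Q_{ij}\in R[x,\theta]$ of degree at most $s$ such that $P(0,0)=0$, $\partial_\theta P(0,0)\ne0$, $Q(0,0)\neq0$ and

$$
Q^2f=\sum_{i=0}^m\sum_{j=1}^sg_iQ_{ij}^2+HP .
$$

If $\mathsf T_s$ holds, we substitute the series $\theta(x)\in\mathfrak m$ with $P(x,\theta(x))=0$. This shows $f\in M$, with $s$ squares in each multiplier. For $R=\mathbb R$, the series converge by the implicit function theorem.

Conversely, if all $\mathsf S_N$ hold, then $f\in M$ by Theorem 2.3. Theorem 2.2(b) then gives some $\mathsf T_s$, after clearing denominators.

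Hence no real closed field contains a coefficient vector that satisfies every $\mathsf S_N$ and no $\mathsf T_s$. The formulas $\mathsf S_N$ get stronger and the formulas $\mathsf T_s$ get weaker as the index grows. By the compactness theorem, there is $s$ such that $\mathsf S_s$ implies $\mathsf T_s$ in all real closed fields. For this $s$, membership in $M$ is equivalent to $\mathsf S_s$ and to $\mathsf T_s$.

Tarski's decision procedure finds such an $s$ by trying $s=1,2,\dots$. It then finds the least $N$ for which $\mathsf S_N$ implies $\mathsf S_s$. $\square$

The procedure from the introduction is therefore a finite algorithm.

**Algorithm 2.5.** (*Local SOS test*)

**Input:** Polynomials $f,g_1,\dots,g_m$ of degree at most $d$ with real algebraic coefficients.

**Step 1:** Compute $\omega=\omega(n,d,m)$ and put $N=1$.

**Step 2:** Run FRA on (1) in exact arithmetic. If it detects infeasibility, return "$f\notin M$".

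**Step 3:** If $N=\omega$, return "$f\in M$". Otherwise increase $N$ by one and repeat Step 2.

From now on $R=\mathbb R$ and $m=0$, and we write $\omega(n,d)=\omega(n,d,0)$.

**Corollary 2.6.** *Let $f\in\mathbb R[x]$ have degree at most $d$, let $\Omega\subseteq\mathbb R^n$ be open, and put $\omega=\omega(n,d)$. The following are equivalent.*

*(i) $f$ is a sum of squares of $C^\infty$ functions on $\Omega$.*

*(ii) $f$ is a sum of squares of $C^{\omega-1}$ functions on $\Omega$.*

*(iii) For every $a\in\Omega$, the truncated problem of order $\omega$ for $f(a+x)$ is feasible.*

*These conditions are decidable if $f$ and a semialgebraic $\Omega$ are given by rational data.*

*Proof:* Clearly (i) implies (ii), and Taylor expansion shows that (ii) implies (iii).

Assume (iii). By Theorem 2.4, there is one $s$ such that $f$ is a sum of $s$ squares of analytic functions near each point of $\Omega$. Since $\Omega$ has covering dimension at most $n$, these neighborhoods have a locally finite open refinement that is a union of $n+1$ families $\mathcal U_0,\dots,\mathcal U_n$, each consisting of pairwise disjoint sets. Write $f=\sum_{j\le s}G_{U,j}^2$ on each such set $U$. Choose smooth functions $\chi_U$ supported in $U$ with $\sum_U\chi_U^2=1$. Then

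$$
f=\sum_{i=0}^n\sum_{j=1}^s\Big(\sum_{U\in\mathcal U_i}\chi_UG_{U,j}\Big)^2 ,
$$

which is (i). Finally, (iii) is a first-order sentence over the reals. $\square$

## 3. A COUNTER PROGRAM AND A LOWER BOUND FOR THE TRUNCATION ORDER

We use the Ackermann hierarchy $A_1(a)=2a$, $A_j(a)=A_{j-1}^{(a)}(1)$, where the superscript denotes iteration. Thus $A_2(a)=2^a$, and $A_3(a)$ is a tower of $a$ twos. For $a\ge3$ we have $A_j(a)\ge A_{j-1}(a+1)$, so that $A_{2k}(3)\ge A_k(k+3)$. Consequently $k\mapsto A_k(3)$ has no primitive recursive bound.

The following is the main result of this paper.

**Theorem 3.1.** *Let $k\ge2$ and $e\ge3$, and put $n=15k+3$ and $L=A_k(e)/2$. The rational polynomial $F_{k,e}$ defined in (5) has degree $2e-2$ in $n$ variables and satisfies:*

*(a) $F_{k,e}$ is a sum of squares of $C^{L-2}$ functions on $(-2,2)^n$;*

*(b) $F_{k,e}$ is not a sum of squares of formal power series at the origin.*

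*Hence $\omega(15k+3,\,2e-2)\ge A_k(e)/2$. In particular, $\omega(n,4)$ has no primitive recursive bound.*

By (b), $F_{k,e}$ is not a sum of squares of $C^\infty$ functions on any neighborhood of the origin.

**3.1. A counter program.** The program has $2k$ states $p_1,s_1,\dots,p_k,s_k$. A *configuration* is a pair $(p,\mu)$ of a state and a monomial in $\xi_0,\dots,\xi_k$; the exponents are the counters. There are $4k-1$ *transitions*:

$$
\begin{aligned}
&a_j:(p_j,\xi_0)\to(p_j,\xi_j)&&(1\le j\le k),\\
&b_1:(p_1,1)\to(s_1,1),\qquad c_1:(s_1,\xi_1)\to(s_1,\xi_0^2),\\
&b_j:(p_j,1)\to(s_j,\xi_0),\quad c_j:(s_j,\xi_j)\to(p_{j-1},1),\quad d_j:(s_{j-1},1)\to(s_j,1)&&(2\le j\le k).
\end{aligned}
$$

The subscript of a state or a transition is its *level*. A transition $\tau:(p_\tau,\mu_\tau)\to(p'_\tau,\mu'_\tau)$ takes $(p_\tau,\mu_\tau\nu)$ to $(p'_\tau,\mu'_\tau\nu)$ for any monomial $\nu$, which we call the cofactor. A *run* is a sequence of such steps.

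For a family $\lambda=(\lambda_\tau)$ of functions or power series in $\xi$, we define

$$
D_p(\lambda)=\sum_{\tau:\,p_\tau=p}\lambda_\tau\mu_\tau^2-\sum_{\tau:\,p'_\tau=p}\lambda_\tau\mu_\tau'^2 .
$$

We shall study the system

$$
D_{p_k}(\lambda)=\xi_0^{2e},\qquad D_p(\lambda)=0\quad(p\ne p_k). \tag{3}
$$

A long run gives it an SOS solution of very high smoothness, whereas an elimination argument excludes SOS power series.

**Lemma 3.2.** *There is a run from $(p_k,\xi_0^e)$ to $(p_1,\xi_0^L)$.*

*Proof:* We show by induction on $j$ that, for $a\ge1$, some run leads from $(p_j,\xi_0^a)$ to $(s_j,\xi_0^{A_j(a)})$ and passes through $(p_1,\xi_0^{A_j(a)/2})$.

For $j=1$, apply $a_1$ exactly $a$ times, then $b_1$, then $c_1$ exactly $a$ times.

For $j\ge2$, apply $a_j$ exactly $a$ times and then $b_j$, arriving at $(s_j,\xi_j^a\xi_0)$. Now repeat the following $a$ times: apply $c_j$, then the run for $j-1$ multiplied by the remaining power of $\xi_j$, then $d_j$. Each repetition removes one factor $\xi_j$ and applies $A_{j-1}$ to the exponent of $\xi_0$. In the last repetition no factor $\xi_j$ remains, so the run passes through the required configuration. $\square$

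**Lemma 3.3.** *On $(-1/4,1/4)^{k+1}$, system (3) has a solution in which each $\lambda_\tau$ is a sum of squares of $C^{L-2}$ functions and $\lambda_\tau\le2^k$.*

*Proof:* Take a shortest run as in Lemma 3.2. Let $\lambda'_\tau$ be the sum of the squared cofactors over all uses of $\tau$. No configuration is repeated, so the cofactors of $\tau$ are distinct monomials, and $\lambda'_\tau\le(16/15)^{k+1}$. By telescoping, $D_p(\lambda')$ equals $\xi_0^{2e}$ at $p_k$, equals $-\xi_0^{2L}$ at $p_1$, and vanishes at the other states.

It remains to cancel the term at $p_1$. Put $X=\xi_0^2$ and $Y=\xi_1^2$, and let $(\rho,\vartheta)$ be polar coordinates in the $(\xi_0,\xi_1)$-plane. Choose smooth functions $\chi_1,\chi_2$ of $\vartheta$ with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=0$ for $Y\ge X/2$ and $\chi_2=0$ for $Y\le X/4$. Define

$$
\lambda''_{a_1}=\frac{X^L\chi_1^2}{X-Y},\qquad\lambda''_{b_1}=X^L\chi_2^2,\qquad\lambda''_{c_1}=\frac{X^L\chi_2^2}{Y-X^2},
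$$

each extended by zero where its numerator vanishes. Let $\lambda''_\tau=0$ for the other transitions. Then $D_{p_1}(\lambda'')=X^L$, and $D_p(\lambda'')=0$ for $p\ne p_1$.

On the support of $\chi_1$ we have $X-Y\ge X/2$. On the support of $\chi_2$ we have $Y-X^2\ge3Y/4\ge3X/16$, because $X<1/16$. Since $L\ge4$, the three functions are at most $1$.

By the same inequalities, each of them is the square of a function $\rho^{L-1}H(\rho,\vartheta)$ with $H$ smooth up to $\rho=0$. The derivatives of order $i$ of such a function with respect to $\xi_0,\xi_1$ are $O(\rho^{L-1-i})$, so it is of class $C^{L-2}$. Hence $\lambda=\lambda'+\lambda''$ has the stated properties. $\square$

**Lemma 3.4.** *Let $\lambda_\tau\in\Sigma\subseteq\mathbb R[[\xi_0,\dots,\xi_k]]$ for all $\tau$. If $D_p(\lambda)\in\Sigma$ for all $p$, then $\lambda=0$.*

*Proof:* Let $\operatorname{ord}_j$ denote the order in $\xi_j$. The lowest coefficients of squares cannot cancel; this is also the principle behind the elimination in [12, 22]. It gives the following facts for $\sigma,\sigma'\in\Sigma$.

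(E1) $\operatorname{ord}_j(\sigma+\sigma')=\min(\operatorname{ord}_j\sigma,\operatorname{ord}_j\sigma')$, and this order is even or infinite.

(E2) If $\operatorname{ord}_j\sigma\ge2\nu$, then the coefficient of $\xi_j^{2\nu}$ in $\sigma$ lies in $\Sigma$.

(E3) Let $\mu,\mu'$ be monomials such that some $\xi_j$ divides $\mu$ but not $\mu'$. If $\sigma(\mu^2-\mu'^2)-\sigma'\in\Sigma$, then $\sigma=\sigma'=0$.

For (E3), compare the orders in $\sigma\mu^2\in\sigma\mu'^2+\sigma'+\Sigma$ by means of (E1).

We prove the lemma, by induction on $j$, for the program that consists of the states and transitions of level at most $j$. Let $D^j_p$ denote $D_p$ for this program.

For $j=1$, the condition at $s_1$ reads $\lambda_{c_1}(\xi_1^2-\xi_0^4)-\lambda_{b_1}\in\Sigma$, so $\lambda_{c_1}=\lambda_{b_1}=0$. The condition at $p_1$ then reads $\lambda_{a_1}(\xi_0^2-\xi_1^2)\in\Sigma$, so $\lambda_{a_1}=0$.

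Let $j\ge2$, and let $T$ consist of $c_j$, $d_j$ and the transitions of level less than $j$. Suppose that $\lambda_\tau\ne0$ for some $\tau\in T$. Let $2\nu$ be the least value of $\operatorname{ord}_j\lambda_\tau$ for $\tau\in T$, and let $\bar\lambda_\tau\in\Sigma$ be the coefficient of $\xi_j^{2\nu}$ in $\lambda_\tau$. The condition at $s_j$ is

$$
\lambda_{c_j}\xi_j^2-\lambda_{d_j}-\lambda_{b_j}\xi_0^2\in\Sigma. \tag{4}
$$

By (E1), it implies $\operatorname{ord}_j\lambda_{d_j}\ge2\nu+2$, that is, $\bar\lambda_{d_j}=0$.

The transitions of level less than $j$ do not involve $\xi_j$. Applying (E2) to the conditions at the states of level less than $j$, we therefore get

$$
D^{j-1}_{p_{j-1}}(\bar\lambda)-\bar\lambda_{c_j}\in\Sigma,\qquad D^{j-1}_p(\bar\lambda)\in\Sigma\quad(p\ne p_{j-1}).
$$

By induction, $\bar\lambda_\tau=0$ for all $\tau$ of level less than $j$. Then $-\bar\lambda_{c_j}\in\Sigma$, so $\bar\lambda_{c_j}=0$ as well. This contradicts the choice of $\nu$.

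Hence $\lambda$ vanishes on $T$. Now (4) gives $\lambda_{b_j}=0$, and (E3) at $p_j$ gives $\lambda_{a_j}=0$. $\square$

**3.2. A polynomial which encodes the program.** Let $\Pi$ be the smallest set of configurations that contains $(p_k,\xi_0^3)$ and both ends of every transition, and is closed under passing to divisors of the monomial. It consists of

- the $2k$ pairs $(p,1)$;
- the $4k$ pairs $(p,\xi_0)$ and $(p,\xi_j)$ with $p\in\{p_j,s_j\}$, $1\le j\le k$;
- the pairs $(s_1,\xi_0^2)$, $(p_k,\xi_0^2)$ and $(p_k,\xi_0^3)$.

Our variables are $x_0,\dots,x_k$, one variable $v_{p,\mu}$ for each $(p,\mu)\in\Pi$, two variables $z_\tau,w_\tau$ for each transition, and $y$. Their number is $(k+1)+(6k+3)+(8k-2)+1=15k+3$.

We set $\xi_j=x_j/8$ and $\varepsilon=2^{-2k-3}$, and define

$$
\begin{aligned}
\ell_{p,\xi_j^i}&=v_{p,\xi_j^i}-\xi_j\,v_{p,\xi_j^{i-1}}\qquad\big((p,\xi_j^i)\in\Pi,\ i\ge1\big),\\
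h_\tau&=v_{p_\tau,\mu_\tau}^2-v_{p'_\tau,\mu'_\tau}^2-z_\tau w_\tau,\\
\varphi&=\tfrac14\sum_\tau(z_\tau+w_\tau)^2-\varepsilon\,\xi_0^{2e-6}\,v_{p_k,\xi_0^3}^2 .
\end{aligned}
$$

The polynomial of Theorem 3.1 is

$$
F_{k,e}=\sum\ell_{p,\mu}^2+\sum_\tau h_\tau^2+y^2\varphi+y^4. \tag{5}
$$

It has degree $2e-2$ and vanishes at the origin.

*Proof of Theorem 3.1:* Write $F=F_{k,e}$.

**Claim 1.** $F$ is a sum of squares of $C^{L-2}$ functions on $(-2,2)^n$.

*Proof of Claim 1:* On this cube $|\xi_j|<1/4$. Let $\lambda$ be as in Lemma 3.3, and put $\Lambda_\tau=\varepsilon\lambda_\tau\le2^{-k-3}$. Then

$$
\varphi+\sum_\tau\Lambda_\tau h_\tau=\sigma+\sum_{(p,\mu)\in\Pi}\gamma_{p,\mu}v_{p,\mu}^2,\qquad
\sigma=\tfrac14\sum_\tau\big[(1-\Lambda_\tau)(z_\tau+w_\tau)^2+\Lambda_\tau(z_\tau-w_\tau)^2\big],
$$

where the $\gamma_{p,\mu}$ are $C^{L-2}$ functions of $\xi$. For $\mu\ne1$, the coefficient $\gamma_{p,\mu}$ is $0$, or $\pm\Lambda_\tau$ for a single $\tau$, or $-\varepsilon\xi_0^{2e-6}$. Thus $|\gamma_{p,\mu}|\le2^{-k-3}$ for $\mu\neq1$.

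System (3) says that $\sum_\mu\gamma_{p,\mu}\mu^2=0$ for every state $p$. Therefore

$$
\sum\gamma_{p,\mu}v_{p,\mu}^2=\sum\gamma_{p,\mu}(v_{p,\mu}^2-\mu^2v_{p,1}^2)=\sum\kappa_{p,\mu}\ell_{p,\mu},
$$

where telescoping gives

$$
\kappa_{p,\xi_j^i}=\big(v_{p,\xi_j^i}+\xi_jv_{p,\xi_j^{i-1}}\big)\sum_{a\ge i}\gamma_{p,\xi_j^a}\,\xi_j^{2(a-i)} .
$$

The first factor is at most $5/2$ in absolute value, and the sum has at most three terms. Hence $|\kappa_{p,\mu}|\le2^{-k}$.

Completing squares, we obtain

$$
F=\sum\big(\ell_{p,\mu}+\tfrac12y^2\kappa_{p,\mu}\big)^2+\sum_\tau\big(h_\tau-\tfrac12y^2\Lambda_\tau\big)^2+y^2\sigma+y^4\Big(1-\tfrac14\sum\kappa_{p,\mu}^2-\tfrac14\sum_\tau\Lambda_\tau^2\Big).
$$

The last bracket is at least $1-(8k+2)4^{-k-1}>0$. This bracket and the functions $1-\Lambda_\tau$ are positive and of class $C^{L-2}$, so they are squares of $C^{L-2}$ functions. Each $\Lambda_\tau$ is a sum of such squares. $\square$

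**Claim 2.** $F$ is not a sum of squares of power series.

*Proof of Claim 2:* Suppose that it is. Introduce a variable $q_p$ for each state and substitute $v_{p,\mu}=\mu q_p$. All $\ell_{p,\mu}$ vanish, and we get

$$
\sum_\tau(\psi_\tau-z_\tau w_\tau)^2+y^2\varphi+y^4=\sum_iG_i^2 ,
$$

where

$$
\psi_\tau=\mu_\tau^2q_{p_\tau}^2-\mu_\tau'^2q_{p'_\tau}^2\ne0,\qquad\varphi=\tfrac14\sum_\tau(z_\tau+w_\tau)^2-\varepsilon\xi_0^{2e}q_{p_k}^2 .
$$

The left side is a quartic form in $(q,z,w,y)$ over $B=\mathbb R[[\xi]]$. The fraction field of $B$ is formally real, so the $G_i$ have no terms of degree less than two in these variables. We may thus replace them by their quadratic parts and write

$$
G_i=G_i^0+yG_i^1+y^2G_i^2 .
$$

Here the superscripts are labels: $G_i^0$ is a quadratic form in $(q,z,w)$ over $B$, $G_i^1$ is a linear form, and $G_i^2\in B$.

Setting $y=0$ gives $\sum_i(G_i^0)^2=\sum_\tau(\psi_\tau-z_\tau w_\tau)^2$. Hence each $G_i^0$ vanishes under the substitution $z_\tau=\psi_\tau/w_\tau$, which takes values in a formally real field.

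Under this substitution, the terms of $G_i^0$ of the types

$$
z_\tau z_{\tau'},\qquad z_\tau q_p,\qquad z_\tau w_{\tau'}\ (\tau\ne\tau'),\qquad w_\tau q_p,\qquad w_\tau w_{\tau'}
$$

produce the pairwise distinct Laurent monomials $w_\tau^{-1}w_{\tau'}^{-1}$, $w_\tau^{-1}$, $w_{\tau'}/w_\tau$, $w_\tau$, $w_\tau w_{\tau'}$. Since $\psi_\tau\neq0$, their coefficients vanish. What remains is $G_i^0=\sum_\tau c_{i\tau}z_\tau w_\tau+Q_i(q)$, with $c_{i\tau}\in B$ and $Q_i=-\sum_\tau c_{i\tau}\psi_\tau$. So $G_i^0$ is a $B$-linear combination of the forms $\psi_\tau-z_\tau w_\tau$.

The coefficient of $y^2$ gives $\varphi=\sum_i(G_i^1)^2+2\sum_iG_i^2G_i^0$. Hence there are $\lambda_\tau\in B$ with

$$
\varphi+\sum_\tau\lambda_\tau(\psi_\tau-z_\tau w_\tau)=\sum_i(G_i^1)^2 .
$$

We evaluate this identity of quadratic forms at two kinds of points, with all unnamed coordinates equal to zero. The point $z_\tau=1$, $w_\tau=-1$ gives $\lambda_\tau\in\Sigma$. The point $q_p=1$ gives $D_p(\lambda)\in\Sigma$ for $p\ne p_k$, and $D_{p_k}(\lambda)-\varepsilon\xi_0^{2e}\in\Sigma$ for $p=p_k$. By Lemma 3.4, $\lambda=0$. Then $-\varepsilon\xi_0^{2e}\in\Sigma$, a contradiction. $\square$

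By Claim 1 and Taylor expansion, the truncated problem of order $L-1$ for $F$ is feasible. Together with Claim 2, this gives $\omega(n,2e-2)\ge L$. $\square$

The same polynomials say something about SDP relaxation itself. Consider minimizing the quartic $F_{k,3}$ over $[-1,1]^n$. By Theorem 3.1(a), the minimum is $0$. Lasserre's bound of order $t$ is

$$
\rho_t=\sup\Big\{\rho\ \Big|\ F_{k,3}-\rho=\sigma_0+\sum_{i=1}^n\sigma_i(1-x_i^2),\ \ \sigma_i\text{ SOS},\ \deg\sigma_0\le2t,\ \deg\sigma_i\le2t-2\ (i\ge1)\Big\},
$$

where all $n$ variables are now called $x_1,\dots,x_n$.

**Theorem 3.5.** *Let $k\ge4$, $n=15k+3$ and $r=A_k(3)/2-2$. There are constants $c,C,\theta>0$, depending on $k$, such that for all large $t$,*

$$
c\,t^{-\theta}\le-\rho_t\le C\,t^{-(r-n/2)} .
$$

The proof is given in Appendix A.

**Example 3.6.** We have $A_4(3)=65536$. So the quartic $F_{4,3}$ in $63$ variables is, on $(-2,2)^{63}$, a sum of squares of $C^{32766}$ functions, but not of $C^\infty$ functions. Its truncated problems are feasible up to order $32767$. The error of Lasserre's bound is $O(t^{-32734})$, and yet it is bounded below by a power of $1/t$.

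For the quartic $F_{5,3}$ in $78$ variables, $A_5(3)$ is a tower of $65536$ twos. Algorithm 2.5 does reject this polynomial, but not before $N$ has reached half of that number.

Finally, taking $k=3$ and letting $e$ grow shows that $\omega(48,d)$ is not bounded by any tower of exponentials of fixed height in $d$.

## APPENDIX A. A PROOF OF THEOREM 3.5

Write $F=F_{k,3}$, and note that $r>n/2$ because $k\ge4$. All constants below may depend on $k$. For the upper bound we approximate the squares by polynomials, as in [2], and use the Chebyshev norm as in [11]. For the lower bound we use Markov's inequality, in the spirit of [21].

*The upper bound.* Let $T_\alpha=\prod_iT_{\alpha_i}(x_i)$ be the products of Chebyshev polynomials, and put $\|\sum c_\alpha T_\alpha\|=\sum|c_\alpha|$. This norm is submultiplicative, because $T_aT_b=(T_{a+b}+T_{|a-b|})/2$.

By Theorem 3.1(a), $F=\sum_jG_j^2$ with $G_j$ of class $C^r$ near $[-1,1]^n$. The periodic function $G_j(\cos\vartheta_1,\dots,\cos\vartheta_n)$ is of class $C^r$. By Parseval's identity, the Chebyshev coefficients of $G_j$ satisfy $\sum|\alpha|^{2r}c_\alpha^2<\infty$.

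Let $P_j$ be the part of this expansion with $|\alpha|\le t$. The Cauchy–Schwarz inequality gives $\|G_j-P_j\|=O(t^{n/2-r})$. For $t\ge2$, the polynomial

$$
E=F-\sum_jP_j^2=\sum_j(G_j-P_j)(G_j+P_j)
$$

therefore has degree at most $2t$ and satisfies $\|E\|=O(t^{n/2-r})$.

Now $\|E\|+E$ is a nonnegative combination of the polynomials $1\pm T_\alpha$ with $|\alpha|\le2t$. We have

$$
2(1\pm T_\alpha)=(1\pm T_\alpha)^2+\sum_{i=1}^n\big(1-T_{\alpha_i}(x_i)^2\big)\prod_{l<i}T_{\alpha_l}(x_l)^2 ,
$$

and $1-T_a(x)^2$ is $1-x^2$ times a square. Hence $F+\|E\|$ has a certificate of order $2t$, and $-\rho_{2t}\le\|E\|$. Since $\rho_t$ is nondecreasing, the upper bound follows.

*The lower bound.* By Theorems 2.3 and 3.1(b), there is an order $N$ at which the truncated problem for $F$ is infeasible. Define

$$
\eta(b)=\min\{\eta\mid F+\eta\equiv u_N^TVu_N\ (\mathrm{mod}\ \mathfrak m^N)\text{ for some }V\succeq O\text{ with }\operatorname{tr}V\le b\}.
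$$

The feasible set is compact, since $\eta=V_{00}$. It is nonempty for large $b$, since $F+1$ is a square in $\mathbb R[[x]]$. By the choice of $N$, we have $\eta(b)>0$. The function $1/\eta(b)$ is semialgebraic, so it is bounded by a power of $b$ for large $b$ [5, Proposition 2.6.1].

Suppose that $F+\eta$ has a certificate of order $t$ with $\eta\le1$, and write $\sigma_i=\sum_jP_{ij}^2$. On $[-1/2,1/2]^n$, the sum $\sum_{i,j}P_{ij}^2$ is bounded by a constant independent of $t$. We apply Markov's inequality, one derivative at a time, to the linear combinations of the $P_{ij}$ with a unit coefficient vector. For each $|\alpha|<N$, this shows that the squares of the coefficients of $x^\alpha$ in the $P_{ij}$ sum to $O(t^{4N})$.

Multiply each $P_{ij}$ with $i\ge1$ by the series $\sqrt{1-x_i^2}$, and truncate all series at order $N$. We obtain a Gram matrix for $F+\eta$ modulo $\mathfrak m^N$ whose trace is at most $C't^{4N}$. Therefore $\eta\ge\eta(C't^{4N})$, which is at least $c\,t^{-\theta}$ for suitable $c,\theta>0$ and all large $t$. This proves Theorem 3.5. $\square$
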